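# A Parameter-Free Algorithm with Polynomial Gap Bounds for Zeros of Everywhere Defined Maximal Monotone Mappings in Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be an infinite-dimensional uniformly convex real Banach space, and let $A:E\to2^{E^*}$ be an everywhere defined maximal monotone mapping with a zero. We give one explicit algorithm, the same for all $E$ and $A$, whose iterates are built from values of $A$, of the duality mapping $J$ and of $J^{-1}$. It converges strongly to the zero of least norm. After $N$ values of $A$, its Minty gap on bounded sets is $O(N^{-s})$ for every $s<\sigma(E)$. The exponent $\sigma(E)\in(0,1/2]$ is defined through contractive projections, and it is positive however small the modulus of convexity is.

If $E$ is also uniformly smooth, this exponent is optimal among methods that start at the origin and combine values of $A$, $J$ and $J^{-1}$, with length and coefficients bounded in terms of $N$. For each $s\in(0,1/2)$ we construct such a space, isomorphic to $\ell_2$, in which $\sigma(E)>1/2-s$ while the methods of this class that do not apply $J$ have exponent at most $s$. These include the usual regularized iteration started at the origin.

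**Mathematics Subject Classification:** 47H05, 47J25, 46B20, 46B08, 90C25

**Keywords:** Maximal monotone mapping, Duality mapping, Strong convergence, Contractive projection, Optimal exponent

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. A mapping $A:E\to2^{E^*}$ is *monotone* if
$$\langle x^*-u^*,x-u\rangle\ge0\qquad\text{whenever } x^*\in Ax,\ u^*\in Au.$$
It is *maximal monotone* if it has no proper monotone extension, and *everywhere defined* if $Ax\ne\emptyset$ for all $x$. The subdifferential of a continuous convex function has all these properties, and its zeros are the minimizers.

By maximality, $x$ is a zero of $A$ exactly when $\langle u^*,x-u\rangle\le0$ for all $u$ and all $u^*\in Au$. The supremum of this quantity over $u$ in a ball is the *Minty gap* of $x$. All rates for monotone mappings below refer to this gap, not to the distance from a zero.

The proximal point algorithm [22] finds zeros by solving an implicit equation at each step. Bruck [3] avoided this in Hilbert space by iterative regularization. The Banach space form of his scheme (see also [1]) is
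$$x_{n+1}=J^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_n\theta_n(Jx_n-Jx_1)\big),\qquad\lambda_n,\theta_n\in(0,1),\tag{1.1}$$
where $J$ is the normalized duality mapping. Mendy, Sene and Djitte [17] studied it in 2-uniformly convex, $q$-uniformly smooth spaces. The next theorem allows an arbitrary modulus of convexity $\delta_E$; see also Chidume and Idu [7].

**Theorem 1.1** (Camara, Sene and Djitte [5]) *Suppose that $E$ is uniformly convex and uniformly smooth, and that $A:E\to E^*$ is bounded, maximal monotone and has a zero. Suppose that, for suitable constants $M_0,K,\gamma_0$ depending on the problem,*

*(i) $\theta_n\to0$ and $\sum\lambda_n\theta_n=\infty$;*

*(ii) $\delta_E^{-1}(M_0\lambda_n)$ is $o(\theta_n)$ and at most $\gamma_0\theta_n$;*

*(iii) $K(\theta_{n-1}/\theta_n-1)\in(0,1)$, and its image under $\delta_E^{-1}$ is $o(\lambda_n\theta_n)$.*

*Then (1.1) converges strongly to a zero of $A$.*

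The parameters here depend on $\delta_E$, and they can be very slow. Conditions (i) and (ii) imply $\sum\theta_n\delta_E(\theta_n)=\infty$. So if $\delta_E$ vanishes to infinite order at $0$, then $\theta_n$ cannot be $O(n^{-b})$ for any $b>0$.

Mirror descent [18] gives a gap of order $N^{-1/q}$, but it assumes $\delta_E(\varepsilon)\ge c\varepsilon^q$. Pisier's theorem [19] provides an equivalent norm with such a modulus, and this underlies the universality theorem of Srebro, Sridharan and Tewari [23]. That norm is defined by an optimization over all martingales, so it is not available to someone who has only $J$ and $J^{-1}$. Gatmiry, Schneider and Jegelka [11] compute optimal regularizers in finite dimensions, in time exponential in the dimension.

We therefore ask what can be achieved with the duality mappings of the *given* norm. The answer is governed by a number $\sigma(E)\in(0,1/2]$, introduced in Definition 2.3. All spaces are infinite-dimensional unless stated otherwise.

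1. In every superreflexive space, one algorithm without parameters has gap $O(N^{-s})$ for all $s<\sigma(E)$. Here $A$ is any everywhere defined maximal monotone mapping with a zero, bounded or not. In uniformly convex spaces the algorithm converges strongly (Theorem 3.2).
2. In every uniformly convex and uniformly smooth space, $\sigma(E)$ is the best worst-case exponent for methods built from $A$, $J$ and $J^{-1}$ that start at $0$ and have length and coefficients bounded in terms of $N$ (Theorem 3.4).
3. A Baire generic equivalent norm on a superreflexive space has no modulus of convexity of power type. Nevertheless, $\sigma$ is then at least the exponent that mirror descent obtains from any renorming (Theorem 4.4).
4. There are uniformly convex and uniformly smooth norms on $\ell_2$ with $\sigma$ arbitrarily small. There are others with $\sigma$ close to $1/2$ for which every method as in item 2 that does not apply $J$ has exponent close to $0$ (Theorem 4.5).

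The constants in the upper bounds come from a compactness argument and are not explicit. We do not claim the endpoint $s=\sigma(E)$.

The algorithm forces each block of operator values to be almost annihilated by vectors generated from the earlier blocks through $J$ and $J^{-1}$. In an ultrapower, such vectors fill the range of a contractive projection, and the block sums then behave like martingale differences.

We use several known ideas. The power estimates go back to Gurarii and Gurarii [13] and James [15], and the blocking argument is modelled on Pisier [19]. Projections from norming pairs appear in the work of Lindenstrauss [16] and Calvert [4]. The multiplicative weights follow [6], their use on dyadic intervals follows [9], and their interpretation as bets is as in [8]. The hard functions are variants of those of Nemirovski and Yudin [18].

## 2 Preliminaries

The modulus of convexity of $E$ is
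$$\delta_E(\varepsilon)=\inf\{1-\|x+y\|/2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\}.$$
The space is *uniformly convex* if $\delta_E>0$ on $(0,2]$, and *uniformly smooth* if $E^*$ is uniformly convex. It is *superreflexive* if it has an equivalent uniformly convex norm; it then also has an equivalent uniformly smooth norm. The modulus has *power type $q$* if $\delta_E(\varepsilon)\ge c\varepsilon^q$ for some $c>0$.

The duality mapping is $Jx=\{g\in E^*:\langle g,x\rangle=\|x\|^2=\|g\|^2\}$. For reflexive $E$ we fix arbitrary selections $j:E\to E^*$ of $J$ and $j_*:E^*\to E$ of $J^{-1}$. If $E$ is uniformly convex and uniformly smooth, then $j=J$ and $j_*=J^{-1}$.

**Lemma 2.1** (Rockafellar [20, 21]) *Let $E$ be reflexive and let $A$ be maximal monotone and everywhere defined. Then $A$ is bounded on a neighbourhood of each point, and $A+\theta J$ has a zero for each $\theta>0$.*

Ultrapowers are taken over countable index sets, and $E$ itself counts as one. We use the following standard facts [14]. Ultrapowers of $E$ are finitely representable in $E$. They inherit uniform convexity, uniform smoothness and power type estimates. If $E$ is superreflexive, then $E_{\mathcal U}$ is reflexive with dual $(E^*)_{\mathcal U}$. An ultraproduct of ultrapowers of $E$ is an ultrapower of $E$.

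**Theorem 2.2** (James [15]) *If $E$ is superreflexive, there are $q,C<\infty$ such that $(\sum\|d_i\|^q)^{1/q}\le C\|\sum d_i\|$ for every finite basic sequence $(d_i)$ in $E$ with basis constant at most $2$.*

**Definition 2.3** A *chain* of length $n$ on a Banach space $X$ is a sequence of linear projections $P_0=0,P_1,\dots,P_n$ with $\|P_i\|\le1$ and $P_iP_l=P_{\min(i,l)}$. Write $\Delta_i=P_i-P_{i-1}$ and put
$$\beta_n(E)=\sup\ \min_{1\le i\le n}\|\Delta_ix\|,\qquad\sigma(E)=\sup_{n\ge2}\frac{\log(1/\beta_n(E))}{\log n}.$$
The first supremum is over all ultrapowers $X$ of $E$, all chains of length $n$ on $X$, and all $x\in X$ with $\|x\|\le1$.

By definition, $\beta_n(E)\ge n^{-\sigma(E)}$ for $n\ge2$.

Closed subspaces $F\subset X$ and $V\subset X^*$ form a *norming pair* if the unit ball of each computes the norm of every element of the other.

**Lemma 2.4** (cf. [4, 16]) *Let $X$ be reflexive.*

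*(a) If $(F_i,V_i)_{i\le n}$ are increasing norming pairs, there is a chain such that $P_i$ has range $F_i$, and $P_i^*$ has range $V_i$ and kernel $F_i^\perp$.*

*(b) If $X$ is smooth and strictly convex and $P$ is a projection with $\|P\|\le1$, then $J(PX)\subset P^*X^*$ and $J^{-1}(P^*X^*)\subset PX$.*

**Proof.** (a) Let $K_i\subset X$ be the annihilator of $V_i$. For $x\in F_i$ and $y\in K_i$ we have $\|x\|\le\|x+y\|$. Hence $F_i\oplus K_i$ is closed. Its annihilator is $F_i^\perp\cap V_i=\{0\}$, so it equals $X$. Let $P_i$ be the projection onto $F_i$ along $K_i$. The ranges increase and the kernels decrease, so these projections form a chain.

(b) If $Px=x$, then $\|P^*Jx\|\le\|x\|$ and $\langle P^*Jx,x\rangle=\|x\|^2$. Thus $P^*Jx=Jx$. The other inclusion is symmetric. □

**Lemma 2.5** *Let $E$ be superreflexive.*

*(a) $0<\sigma(E)\le1/2$.*

*(b) For $0<s<\sigma(E)$ there is $C$ such that $\sum_{i\le n}\|\Delta_ix\|\le Cn^{1-s}\|x\|$ for every chain on an ultrapower of $E$ and every $x$. In particular, $\beta_n\le Cn^{-s}$.*

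*(c) If $\delta_E$ has power type $q$, then $\sigma(E)\ge1/q$.*

**Proof.** (a) The nonzero vectors $\Delta_ix$ form a monotone basic sequence. Theorem 2.2 and finite representability give $\beta_n\le Cn^{-1/q}$, so $\sigma>0$.

By Dvoretzky's theorem, the dual of a free ultrapower $X$ contains an isometric copy $H$ of the ultraproduct of the spaces $\ell_2^k$. This is a nonseparable Hilbert space. Start with $F_0=V_0=\{0\}$. Given a separable norming pair $(F_{i-1},V_{i-1})$, choose a unit vector $g_i\in H$ that is orthogonal to $g_1,\dots,g_{i-1}$ and vanishes on $F_{i-1}$. Enlarge the pair to a separable norming pair $(F_i,V_i)$ with $g_i\in V_i$. This is done by alternately adjoining norming elements for countable dense sets, countably many times.

The chain of Lemma 2.4 satisfies $\Delta_i^*g_i=g_i$. By the Hahn–Banach theorem there is a unit vector $x$ with $\langle g_i,x\rangle=n^{-1/2}$ for all $i\le n$. Hence $\beta_n\ge n^{-1/2}$.

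(b) Let $\|x\|\le1$ and consider a chain of length $nm$. One of the vectors $y=(P_{rm}-P_{(r-1)m})x$ has norm at most $\beta_n$. The increments of $y$ along the chain $0,P_{(r-1)m+1},\dots,P_{rm}$ are among the $\Delta_ix$. Therefore $\beta_{nm}\le\beta_n\beta_m$. The sequence $(\beta_n)$ is nonincreasing, and $\beta_m\le m^{-s}$ for some $m\ge2$. It follows that $\beta_n\le m^sn^{-s}$ for all $n$.

Suppose that $\|\Delta_ix\|\ge a$ for $i=i_1<\dots<i_k$, and put $i_0=0$. Since
$$\Delta_{i_r}x=(I-P_{i_r-1})(P_{i_r}-P_{i_{r-1}})x,$$
all increments of $x$ along the chain $(P_{i_r})$ have norm at least $a/2$. So the $k$th largest of the numbers $\|\Delta_ix\|$ is at most $2\beta_k$. Summing over $k$ proves (b).

(c) Let $\|x\|\le1$. The numbers $a_i=\|P_ix\|\le1$ are nondecreasing. The midpoint of $P_{i-1}x$ and $P_ix$ has norm at least $a_{i-1}$, because $P_{i-1}$ maps it to $P_{i-1}x$. Hence
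$$c\|\Delta_ix\|^q\le a_i^{q-1}(a_i-a_{i-1})\le a_i-a_{i-1}.$$
Summing gives $\beta_n\le(cn)^{-1/q}$. □

We now turn part (b) into a finite statement about $E$ itself.

An *expression* is a formula built from variables $h_1,h_2,\ldots\in E^*$ by finitely many operations. An operation is an application of $j$, an application of $j_*$, or a rational linear combination of two expressions with values in the same space. Fix, independently of $E$, a list of all expressions in which each one comes after its subexpressions. Let $\mathcal T_\ell$ consist of the $E$-valued expressions among the first $\ell$. All of them together can be evaluated in at most $\ell$ operations.

For each expression $\tau$ there is $C_\tau$ with $\|\tau(h)\|\le C_\tau\max\|h_i\|$, where the maximum is over the variables occurring in $\tau$. Put
$$\hat\tau(h)=\tau(h)/\max\{1,\|\tau(h)\|\}.$$

**Lemma 2.6** *Let $E$ be superreflexive and $1-\sigma(E)<\gamma<1$. There are integers $d,K\ge1$ with the following property, where $B=2^d$. For every sequence $(G_i)_{-\infty<i\le B}$ in $E^*$,*
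$$\Big\|\sum_{i=1}^BG_i\Big\|\le B^\gamma\mu+K(1+\xi),\tag{2.1}$$
*where*
$$\mu=\max_{1\le i\le B}\|G_i\|,\qquad\xi=\max_{1\le i\le B}\ \max_{\tau\in\mathcal T_K}|\langle G_i,\hat\tau(G_{i-1},G_{i-2},\dots)\rangle|,$$
*and an empty maximum is $0$.*

**Proof.** Choose $s\in(1-\gamma,\sigma(E))$. Then choose $B=2^d$ with $CB^{1-s}<B^\gamma$, where $C$ comes from Lemma 2.5(b).

Suppose that for every $K$ there is a counterexample $(G_i^K)$, with associated numbers $\mu_K,\xi_K$. The triangle inequality gives $K(1+\xi_K)<B\mu_K$. Thus $\mu_K\to\infty$ and $\xi_K/\mu_K\to0$.

Let $X$ be a free ultrapower indexed by $K$. For $1\le i\le B$, let $g_i\in X^*$ be the class of $(G_i^K/\mu_K)_K$. Then $\|g_i\|\le1$ and $\|\sum g_i\|\ge B^\gamma$.

For each such $i$, consider the classes of the bounded sequences
$$\big(\tau(G_i^K,G_{i-1}^K,\dots,G_1^K)/\mu_K\big)_K,$$
where $\tau$ is an expression in $h_1,\dots,h_i$. Let $F_i$ be the closure of the set of those classes that lie in $X$. Define $V_i\subset X^*$ in the same way.

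These sets are linear subspaces. They increase with $i$, as one sees by renaming variables, and $g_i\in V_i$. They form a norming pair, because $j\tau$ or $j_*\tau$ is again an expression. No continuity of the selections is needed for this.

Let $\tau$ be an $E$-valued expression in $h_1,\dots,h_{i-1}$. For large $K$ it belongs to $\mathcal T_K$, and then
$$|\langle G_i^K,\tau(G_{i-1}^K,\dots,G_1^K)\rangle|\le\max\{1,C_\tau\mu_K\}\,\xi_K=o(\mu_K^2).$$
Hence $g_i$ vanishes on $F_{i-1}$, where $F_0=\{0\}$. The chain of Lemma 2.4 therefore satisfies $\Delta_i^*g_i=g_i$. For $\|x\|\le1$ we obtain
$$\Big\langle\sum_ig_i,x\Big\rangle=\sum_i\langle g_i,\Delta_ix\rangle\le CB^{1-s}<B^\gamma,$$
a contradiction. □

## 3 Main results

Let $E$ be superreflexive. We first describe a rule that computes $x_t\in E$ from functionals $g_1,\dots,g_{t-1}$ of norm at most $1$.

For $\ell\ge1$ and $r\ge0$ put
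$$I_{\ell,r}=\{r2^\ell+1,\dots,(r+1)2^\ell\},\qquad G_{\ell,r}=\sum_{t\in I_{\ell,r}}g_t,$$
and put $G_{\ell,r}=0$ for $r<0$. A *block* is a set $I=I_{\ell,r}$ with $r\ge1$. Its family $Z(I)$ of *test vectors*, counted with multiplicity, consists of
$$\pm\hat\tau(G_{\ell,r-1},G_{\ell,r-2},\dots),\qquad\tau\in\mathcal T_\ell.$$
These vectors are known before $I$ begins. For $z\in Z(I)$ define
$$\kappa_I=\frac{2^{-\ell/2}}2,\qquad\omega_I=\frac1{2r^24^\ell},\qquad W_t(I,z)=\omega_I\prod_{t'\in I,\ t'\le t}\big(1+\kappa_I\langle g_{t'},z\rangle\big).$$
The rule is
$$x_t=-\sum_{I\ni t}\ \sum_{z\in Z(I)}\kappa_IW_{t-1}(I,z)\,z,\tag{3.1}$$
where $I$ runs over blocks.

The sum has $O(\log^2t)$ terms. Up to time $T$, the rule uses at most $\sum_\ell\ell T2^{-\ell}=2T$ values of $j$ and $j_*$.

**Algorithm.** For $k=1,2,\dots$, put $\theta_k=2^{-k}$ and start the rule (3.1) afresh. At time $t$, take any $a_t\in Ax_t$ and set
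$$v_t=a_t+\theta_kj(x_t),\qquad\lambda_t=\frac1{\max\{1,\|v_t\|\}},\qquad g_t=\lambda_tv_t.\tag{3.2}$$
End stage $k$ at the first time $T=T_k$ at which
$$k\Big(1+\Big\|\sum_{t\le T}g_t\Big\|\Big)\le\theta_k\sum_{t\le T}\lambda_t,\tag{3.3}$$
and return
$$u_k=\sum_{t\le T}\lambda_tx_t\Big/\sum_{t\le T}\lambda_t.$$

On average, each value of $A$ is accompanied by at most three values of the duality mappings. We begin with an estimate for the rule alone.

**Theorem 3.1** *Let $E$ be superreflexive, $0<s<\sigma(E)$ and $R\ge1$. There is $C$ such that, for every sequence $(g_t)$ in the unit ball of $E^*$ and every $T\ge1$, the points (3.1) satisfy*
$$\sum_{t\le T}\langle g_t,x_t\rangle\le1\tag{3.4}$$
*and*
$$\sum_{t\le T}\langle g_t,x_t\rangle+R\Big\|\sum_{t\le T}g_t\Big\|\le CT^{1-s}.\tag{3.5}$$

**Proof.** We may assume that $g_t=0$ for $t>T$. All the weights $W_t(I,z)$ are positive, and their initial sum is at most
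$$\sum_{\ell,r\ge1}\frac{\ell}{r^24^\ell}=\frac49\cdot\frac{\pi^2}6<1.$$
By (3.1), their sum changes at time $t$ by exactly $-\langle g_t,x_t\rangle$. Hence
$$D:=1-\sum_{t\le T}\langle g_t,x_t\rangle\ge\sum_{I,z}W_T(I,z)>0,$$
which proves (3.4).

Put $L=\log(3T^2\max\{1,D\})\ge1$. If the block $I=I_{\ell,r}$ meets $[1,T]$, then $\omega_I\ge1/(2T^2)$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\kappa_I\langle G_{\ell,r},z\rangle-\tfrac14\le\log\big(W_T(I,z)/\omega_I\big)\le\log(2T^2D).$$
The family $Z(I)$ is symmetric, so
$$|\langle G_{\ell,r},z\rangle|\le2\cdot2^{\ell/2}L\qquad(z\in Z(I)).\tag{3.6}$$
For later blocks $G_{\ell,r}=0$, so (3.6) holds for all blocks.

Choose $\gamma$ with $1-\sigma(E)<\gamma<1-s$. By Lemma 2.5(a), $\gamma>1/2$. Take $d,K,B$ from Lemma 2.6 and let $\mu_\ell=\max_r\|G_{\ell,r}\|$.

For $\ell\ge K$ and $r\ge0$, apply (2.1) to $G_i=G_{\ell,rB+i-1}$. The sum on the left is $G_{\ell+d,r}$. The pairings that define $\xi$ are bounded by (3.6), except those belonging to $I_{\ell,0}$, which vanish because all their arguments are zero. Thus
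$$\mu_{\ell+d}\le2^{d\gamma}\mu_\ell+3K2^{\ell/2}L\qquad(\ell\ge K).$$

Divide by $2^{\gamma(\ell+d)}$ and iterate. Since $\mu_K\le2^K$ and $\sum_\ell2^{(1/2-\gamma)\ell}<\infty$, we get $\mu_\ell\le C_12^{\gamma\ell}L$ for $\ell=K,K+d,K+2d,\dots$. The least such $\ell$ with $2^\ell\ge T$ gives
$$\Big\|\sum_{t\le T}g_t\Big\|\le C_2T^\gamma L.$$

Put $a=RC_2T^\gamma$. The inequality $\log y\le y$ implies $a\log\max\{1,D\}\le D+a\log(1+a)$. Therefore the left side of (3.5) is at most
$$1-D+aL\le1+a\log\big(3T^2(1+a)\big)\le CT^{1-s}.\qquad\square$$

**Theorem 3.2** *Let $E$ be an infinite-dimensional superreflexive real Banach space. Let $A:E\to2^{E^*}$ be maximal monotone and everywhere defined, with $A^{-1}(0)\ne\emptyset$.*

*(a) Every stage of the algorithm ends. For each $0<s<\sigma(E)$ there is $C$ with $T_1+\dots+T_k\le C2^{k/s}$ for all $k$.*

*(b) For all $u\in E$ and $u^*\in Au$,*
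$$\langle u^*,u_k-u\rangle\le2^{-k}(1+\|u\|)^2.$$

*(c) If $E$ is uniformly convex, then $(u_k)$ converges strongly to the element of least norm in $A^{-1}(0)$.*

*The constant in (a) depends on $A$ only through upper bounds for $\|\bar x\|$, $1/\varrho$ and $M$, where $\bar x$ is a zero and $A$ is bounded by $M$ on the closed ball of radius $\varrho$ about $\bar x$.*

**Proof.** Fix a stage $k$ and a time $T$ in it. Write $\theta=\theta_k$, $G=\sum_{t\le T}g_t$ and $S=\sum_{t\le T}\lambda_t$. We shall use
$$\langle j(x),x-u\rangle\ge\tfrac12(\|x\|^2-\|u\|^2).\tag{3.7}$$

(a) Let $\bar x$ be a zero of $A$. By Lemma 2.1 there are $y$ and $y^*\in Jy$ with $-\theta y^*\in Ay$. Monotonicity gives $\langle y^*,y-\bar x\rangle\le0$, so $\|y\|\le\|\bar x\|$.

Monotonicity of $A+\theta J$ gives $\langle g_t,x_t-y\rangle\ge0$. Hence $\sum\langle g_t,x_t\rangle\ge-\|\bar x\|\|G\|$. Now (3.5) with $R=1+\|\bar x\|$ yields
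$$\|G\|\le CT^{1-s},\qquad\sum_{t\le T}\langle g_t,x_t-\bar x\rangle\le CT^{1-s}.\tag{3.8}$$

It remains to bound $S$ from below. Put
$$\Gamma=\sum_{t\le T}\lambda_t\langle a_t,x_t-\bar x\rangle\ge0,\qquad Q=\sum_{t\le T}\lambda_t\|x_t\|^2.$$
By (3.7) and (3.8), $\Gamma+\theta Q/2\le CT^{1-s}+\theta\|\bar x\|^2S/2$. Consequently
$$\Gamma+Q\le2CT^{1-s}/\theta+\|\bar x\|^2S.\tag{3.9}$$

The numbers $\varrho$ and $M$ exist by Lemma 2.1. Apply monotonicity at $x_t$ and $\bar x+\varrho e$, and take the supremum over $\|e\|\le1$. This gives
$$\varrho\|a_t\|\le\langle a_t,x_t-\bar x\rangle+M(\|x_t\|+\|\bar x\|+\varrho).$$
Also $1\le\lambda_t(1+\|a_t\|+\|x_t\|)$ and $\|x_t\|\le1+\|x_t\|^2$. Summing over $t$ and using (3.9), we obtain
$$T\le C_1(S+\Gamma+Q)\le C_2(S+T^{1-s}/\theta),$$
with constants independent of $k$ and $T$.

Thus $\theta S\ge\theta T/C_2-T^{1-s}$. By (3.8), the test (3.3) is met as soon as $\theta T^s\ge C_2(1+k(1+C))$. So $T_k\le C_3(k2^k)^{1/s}$. Applying this with a slightly larger $s<\sigma(E)$ and summing over the stages proves (a).

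(b) Let $T=T_k$. By (3.4) and (3.3),
$$\sum_{t\le T}\langle g_t,x_t-u\rangle\le1+\|u\|\|G\|\le(1+\|u\|)\,\theta S/k.$$
On the left, use $\langle a_t,x_t-u\rangle\ge\langle u^*,x_t-u\rangle$, then (3.7), and then convexity of $\|\cdot\|^2$. Dividing by $S$ gives
$$\langle u^*,u_k-u\rangle+\frac{\theta_k}2\big(\|u_k\|^2-\|u\|^2\big)\le\frac{\theta_k}k(1+\|u\|).\tag{3.10}$$
This implies (b).

(c) The set $A^{-1}(0)$ is closed and convex, so it has a unique element $\bar x$ of least norm. Taking $(u,u^*)=(\bar x,0)$ in (3.10) gives $\limsup\|u_k\|\le\|\bar x\|$. By (b) and maximality, every weak cluster point of $(u_k)$ is a zero. Its norm is at most $\|\bar x\|$, so it equals $\bar x$. Hence $u_k\to\bar x$ weakly and $\|u_k\|\to\|\bar x\|$. Uniform convexity gives strong convergence. □

We turn to optimality, for $E$ uniformly convex and uniformly smooth. Let $\mathcal M(E)$ be the class of continuous monotone mappings $A:E\to E^*$ that satisfy $\|Ax\|\le1$ for all $x$ and have a zero in the closed unit ball. These mappings are maximal monotone. Put
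$$\operatorname{gap}_A(x)=\sup_{\|u\|\le2}\langle Au,x-u\rangle.$$

**Definition 3.3** A *duality method with $N$ evaluations* assigns to each $A\in\mathcal M(E)$ a finite sequence of elements of $E$ and $E^*$, beginning with the two origins. Each later element is one of the following:

- a linear combination of two earlier elements of the same space;
- $Jx$ or $J^{-1}g$, for an earlier $x$ or $g$;
- $Ax$, for an earlier $x$; this occurs at most $N$ times.

The last element lies in $E$ and is the output $x_A$. The length of the sequence and the absolute values of the coefficients must be bounded independently of $A$. We set
$$e_N(E)=\inf_{\text{methods}}\ \sup_{A\in\mathcal M(E)}\operatorname{gap}_A(x_A).$$

The bound on length and coefficients may grow arbitrarily fast with $N$. All choices may depend on complete knowledge of $E$ and $A$. Starting at the origin means that no special vector of $E$ is supplied in advance.

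**Theorem 3.4** *Let $E$ be infinite-dimensional, uniformly convex and uniformly smooth. For each $0<s<\sigma(E)$ there is $C$ such that*
$$\tfrac14(N+1)^{-\sigma(E)}\le e_N(E)\le CN^{-s}\qquad(N\ge1).$$
*The upper bound is achieved by the algorithm above. In particular, $e_N(E)=N^{-\sigma(E)+o(1)}$.*

**Proof.** *Upper bound.* Stop the algorithm after $N$ values of $A$ and return the last completed $u_k$, with $u_0=0$. Its length and coefficients are bounded in terms of $N$, so this is a duality method. The constant in Theorem 3.2(a) is uniform on $\mathcal M(E)$. Thus $N\le C2^{(k+1)/s}$, while $\operatorname{gap}_A(u_k)\le9\cdot2^{-k}$.

*Lower bound.* Put $n=N+1$ and let $0<b<\beta_n/2$. Choose an ultrapower $X=E_{\mathcal U}$, a chain on $X$ and a vector $z$ with $\|z\|\le1$ and $\|\Delta_iz\|\ge2b$ for all $i\le n$.

Choose $\phi_i\in X^*$ with $\|\phi_i\|\le1/2$ and $\langle\phi_i,\Delta_iz\rangle=b$. Set
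$$g_i=\Delta_i^*\phi_i,\qquad w=-\tfrac12(P_{n-1}z+P_nz).$$
Then $\|g_i\|,\|w\|\le1$, and
$$\langle g_i,z\rangle=b,\qquad\langle g_i,w\rangle=-b\quad(i<n),\qquad\langle g_n,w\rangle=-b/2.\tag{3.11}$$

Let $\eta=b/(8n)$. Define $\psi:\mathbb R^n\to\mathbb R$ as the convolution of
$$\xi\mapsto\max\{-3b/4,\ \xi_1-\eta,\ \xi_2-2\eta,\ \dots,\ \xi_n-n\eta\}$$
with a smooth probability density supported in $[-\eta/4,\eta/4]^n$. This function is smooth and convex. Its partial derivatives are nonnegative and have sum at most $1$.

If the entry $\xi_i-i\eta$ is smaller than another entry by at least $\eta$, then $\partial_i\psi=0$ near $\xi$. If it exceeds every other entry by at least $\eta$, then $\partial_i\psi=1$ near $\xi$.

Take representatives $(g_i^\nu),(z^\nu),(w^\nu)$ in the unit balls, and put
$$f^\nu(x)=\psi(\langle g_1^\nu,x\rangle,\dots,\langle g_n^\nu,x\rangle),\qquad A^\nu=df^\nu.$$
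By (3.11), the largest entry at $-z$ is the constant $-3b/4$. At $w$ it is the last entry, which equals $-5b/8$. In both cases the margin is at least $\eta$. Hence, for $\mathcal U$-almost all $\nu$,
$$A^\nu(-z^\nu)=0,\qquad A^\nu w^\nu=g_n^\nu,\qquad A^\nu\in\mathcal M(E).$$

Apply any duality method to these mappings. There are finitely many possible patterns of operations, so one pattern occurs for $\mathcal U$-almost all $\nu$. The elements produced are bounded uniformly in $\nu$, and so define classes in $X$ and $X^*$.

We claim that, as long as $A^\nu$ has been used at most $r$ times, all these classes lie in $P_rX$ or $P_r^*X^*$. This holds at the start.

- Linear combinations preserve the claim, because the bounded coefficients converge along $\mathcal U$.
- The duality mappings preserve it by Lemma 2.4(b). Indeed, $X$ is smooth and strictly convex, so its duality mappings act on representatives term by term.
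- Suppose that $A^\nu$ is applied to $x^\nu$, whose class $x$ lies in $P_rX$. Then $\langle g_i,x\rangle=0$ for $i>r$, so $\partial_i\psi$ vanishes at the corresponding point for $i>r+1$. The class of $(A^\nu x^\nu)$ is therefore a combination of $g_1,\dots,g_{r+1}$, and it lies in $P_{r+1}^*X^*$.

This proves the claim. The class $x$ of the outputs $x^\nu$ thus lies in $P_NX$, and $\langle g_n,x\rangle=0$. Consequently
$$\lim_{\mathcal U}\operatorname{gap}_{A^\nu}(x^\nu)\ge\lim_{\mathcal U}\langle g_n^\nu,x^\nu-w^\nu\rangle=b/2.$$
Letting $b\uparrow\beta_n/2$ gives $e_N(E)\ge\beta_n/4\ge n^{-\sigma(E)}/4$. □

**Corollary 3.5** *If $E$ is an infinite-dimensional $L_p$ space, $1<p<\infty$, then $\sigma(E)=1/\max\{2,p\}$.*

**Proof.** The modulus has power type $\max\{2,p\}$. Lemma 2.5 therefore gives $1/\max\{2,p\}\le\sigma\le1/2$. Multiplications by indicators of increasing sets form chains, and they show that $\beta_n\ge n^{-1/p}$. Hence $\sigma\le1/p$. □

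## 4 Application and examples

We first apply the algorithm to convex minimization.

**Theorem 4.1** *Let $E$ be infinite-dimensional and uniformly convex. Let $f:E\to\mathbb R$ be continuous and convex, and suppose that it has a minimizer. The algorithm with $A=\partial f$ converges strongly to the minimizer $\bar x$ of least norm, and*
$$f(u_k)-f(\bar x)\le2^{-k}(1+\|\bar x\|)^2.$$
*Computing $u_k$ takes $O(2^{k/s})$ subgradients for every $0<s<\sigma(E)$.*

*If $E$ is also uniformly smooth, every duality method with $N$ evaluations has worst-case error in function value at least $\frac14(N+1)^{-\sigma(E)}$ over smooth convex $f$ with $df\in\mathcal M(E)$.*

**Proof.** Apply Theorem 3.2. In the derivation of (3.10) with $u=\bar x$, use $\langle a_t,x_t-\bar x\rangle\ge f(x_t)-f(\bar x)$ and convexity of $f$. This gives the upper bound.

In the proof of Theorem 3.4 we have $\min f^\nu=-3b/4$ for $\mathcal U$-almost all $\nu$. On the other hand, $\lim_{\mathcal U}f^\nu(x^\nu)\ge-n\eta-\eta/4\ge-b/4$. This gives the lower bound. □

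The remaining results compare $\sigma(E)$ with the usual geometric quantities. First, an arbitrarily small modulus of convexity need not reduce the exponent.

**Example 4.2** Let $Z$ be any smooth, strictly convex normed plane, and let $E=Z\oplus_2\ell_2$. Then $E$ is uniformly convex and uniformly smooth, and $\sigma(E)=1/2$.

To see this, note that each ultrapower is $Z\oplus_2H$ with $H$ a Hilbert space. Given a chain and $\|x\|\le1$, write $\Delta_ix=(z_i,h_i)$. Lemma 2.4(b) gives $\langle JP_{i-1}x,\Delta_ix\rangle=0$. Hence $\|P_ix\|^2\ge\|P_{i-1}x\|^2+\|h_i\|^2$, and $\sum\|h_i\|^2\le1$.

The normalized nonzero increments are at mutual distance at least $1$. Among them, those with $\|h_i\|\le\|\Delta_ix\|/4$ have $Z$-components at mutual distance at least $1/2$. By comparing areas, there are at most $25$ of these. Thus $\beta_n\le4(n-25)^{-1/2}$ for $n>25$.

If the unit circle of $Z$ has contact of infinite order with one of its tangents, then $\delta_E$ vanishes to infinite order. Theorem 1.1 then allows no polynomially decaying $\theta_n$. Our algorithm still has gap $O(N^{-s})$ for every $s<1/2$.

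For the next results, give the set $\mathcal N$ of equivalent norms on a superreflexive space $E$ the complete metric $\sup_{x\ne0}|\log(\|x\|/\|x\|')|$. Part (b) below is the argument of Fabian, Zajíček and Zizler [10].

**Lemma 4.3** *(a) For each $s$, the norms with $\sigma>s$ form an open subset of $\mathcal N$.*

*(b) Let $\mathcal N_0\subset\mathcal N$ consist of the norms that make a given, possibly empty, family of operators contractive. Suppose that $\mathcal N_0$ contains a uniformly convex norm and a uniformly smooth norm. Then the norms with both properties are residual in $\mathcal N_0$.*

**Proof.** (a) Suppose that $\|\cdot\|_i\to\|\cdot\|$ and $\beta_n(E,\|\cdot\|_i)>b$ for all $i$. Take the ultraproduct of the spaces, chains and vectors that witness these inequalities. The resulting space is isometric to an ultrapower of $(E,\|\cdot\|)$, so $\beta_n(E,\|\cdot\|)\ge b$. Thus $\beta_n$ is upper semicontinuous. Finally, $\sigma>s$ means that $\beta_n<n^{-s}$ for some $n\ge2$.

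(b) The set $\mathcal N_0$ is closed. The uniformly convex norms are the intersection, over $i\ge1$, of the open sets on which $\delta(\varepsilon)>0$ for some $\varepsilon<1/i$. They are dense in $\mathcal N_0$, because $(\|\cdot\|^2+t\|\cdot\|'^2)^{1/2}$ is uniformly convex whenever $\|\cdot\|'$ is and $t>0$. The same argument for dual norms and adjoint operators treats uniform smoothness. □

Let $q(E)$ be the infimum of those $q$ for which some equivalent norm has modulus of convexity of power type $q$. It is finite for superreflexive $E$ by [19].

**Theorem 4.4** *Let $E$ be infinite-dimensional and superreflexive. There is a residual set of equivalent norms that are uniformly convex and uniformly smooth, have modulus of convexity of no power type, and satisfy $\sigma\ge1/q(E)$.*

**Proof.** Let $s<1/q(E)$, and choose a norm $\|\cdot\|'$ of power type $q$ with $s<1/q$. For any equivalent norm $\|\cdot\|$ and $t>0$, the norm $(\|\cdot\|^q+t\|\cdot\|'^q)^{1/q}$ also has power type $q$. By Lemmas 2.5(c) and 4.3(a), the set $\{\sigma>s\}$ is dense and open. Intersecting over rational $s$ shows that $\{\sigma\ge1/q(E)\}$ is residual.

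The norms that obey a fixed estimate $\delta(\varepsilon)\ge c\varepsilon^q$ form a closed set. It has empty interior: if $\|g\|=1$ and $t>0$, then $\max\{\|x\|,(1+t)|\langle g,x\rangle|\}$ is not strictly convex. So the norms of power type form a meagre set. Lemma 4.3(b) completes the proof. □

Thus, for a typical norm, the algorithm matches the exponent of every renorming without computing one. The last theorem shows that this fails for some norms.

It also shows that applying $J$ to linear combinations of earlier points is essential. The iteration (1.1) with $x_1=0$ never does so, because $Jx_n$ is simply the stored dual iterate. The same holds for mirror descent from the origin with potential $\|x\|^2/2$, and for averages of the iterates of either scheme.

**Theorem 4.5** *Let $0<s<1/2$. There are uniformly convex and uniformly smooth spaces $Y$ and $E$, both isomorphic to $\ell_2$, with the following properties.*

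*(a) $\sigma(Y)\le s$.*

*(b) $\sigma(E)>1/2-s$, but every duality method on $E$ with $N$ evaluations that never applies $J$ has worst-case gap at least $\frac14(N+1)^{-s}$.*

**Proof.** (a) Put $\alpha=1-2s$. By Babenko's theorem [2], the functions $e_n(t)=e^{int}$, $n\ge1$, form a basic sequence in $L^2([-\pi,\pi],|t|^\alpha dt)$. Their closed real span is a real Hilbert space; denote its norm by $|\cdot|$. All the $e_n$ have the same norm, and
$$|e_1+\dots+e_n|^2\le\int_{-\pi}^\pi\min\{n,\pi/|t|\}^2|t|^\alpha\,dt\le Cn^{2s}.$$

Guirao and Hájek [12] proved that a Schauder basis of a superreflexive space is monotone for some equivalent uniformly convex norm, and also for some equivalent uniformly smooth norm. By Lemma 4.3(b), $(e_n)$ is monotone for a norm $\|\cdot\|_Y$ with both properties. Its basis projections, applied to $e_1+\dots+e_n$, give $\beta_n(Y)\ge cn^{-s}$. Lemma 2.5(b) now gives $\sigma(Y)\le s$.

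(b) We construct $E$ with $Y$ as an isometric quotient. The norm will be strongly convex near some point of every plane.

*Step 1: a nonlinear lifting.* Let $H$ be the Hilbert tensor cube of $(Y,|\cdot|)$, and define
$$\Phi(y)=y\otimes y\otimes y/|y|^2,\qquad\Phi(0)=0.$$
This map is odd, homogeneous and Lipschitz. Let $\|\cdot\|_0$ be the equivalent norm on $Y\oplus H$ whose unit ball is the closed convex hull of
$$\{(y,\Phi(y)):\|y\|_Y\le1\}\ \cup\ \{(0,h):|h|\le1\}.$$
Then $\|(y,h)\|_0\ge\|y\|_Y$, with equality when $h=\Phi(y)$.

Conversely, for each $\varepsilon>0$ there is $\eta\in(0,1)$ such that
$$\|y\|_Y\ge(1-\eta)\|(y,h)\|_0\quad\Longrightarrow\quad|h-\Phi(y)|\le\varepsilon|y|.\tag{4.1}$$
Indeed, normalize so that $\|(y,h)\|_0=1$, and approximate $(y,h)$ by a convex combination of generators $(y_i,h_i)$. Let $g$ be a unit functional norming $y$. Apart from a total weight $O(\sqrt\eta)$, the generators satisfy $\langle g,y_i\rangle\ge1-\sqrt\eta$. For these, $h_i=\Phi(y_i)$, and uniform convexity makes $y_i$ uniformly close to $y$ as $\eta\to0$. This proves (4.1).

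Fix the $\eta$ that corresponds to $\varepsilon=1/10$. We claim that every plane in $Y\oplus H$ contains a point
$$w=(y,h)\quad\text{with}\quad\|w\|_0=1,\quad\|y\|_Y\le1-\eta.\tag{4.2}$$
Otherwise, by (4.1), the plane is the graph of a linear map that differs from $\Phi(y)$ by at most $|y|/10$ on a plane of $Y$. For orthonormal $e,e'$ in that plane, this gives $|\Phi(e+e')-\Phi(e)-\Phi(e')|<1/2$. But the coefficient of $e\otimes e\otimes e'$ in this tensor is $1/2$. The claim follows, and it passes to every ultrapower.

*Step 2: a norm with exponent $1/2$.* Choose an equivalent Hilbert norm $|\cdot|_2\le\|\cdot\|_0$ on $Y\oplus H$. For $x=(y,h)$ put
$$\|x\|_1^2=\frac12\|y\|_Y^2+\sum_{i\ge2}2^{-i}\max\Big\{\|y\|_Y^2,\ \Big(1-\frac1i\Big)\|x\|_0^2+\frac1i|x|_2^2\Big\}.$$
This defines a norm with $\|y\|_Y\le\|x\|_1\le\|x\|_0\le3\|x\|_1$. The same formula holds in every ultrapower.

Near any point with $\|y\|_Y<\|x\|_0$, one of the maxima is given by its second entry. There $\|\cdot\|_1^2-c|\cdot|_2^2$ is convex for some $c>0$. About points satisfying (4.2), this holds on a closed $\|\cdot\|_1$-ball of radius $\varrho$, where $c$ and $\varrho$ depend only on $\eta$.

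The norm $\|\cdot\|_1$ is uniformly convex. To see this, suppose that its square is affine on a segment in an ultrapower. Then $\|y\|_Y^2$ is affine on the segment, so $y$ is constant. If the segment is nontrivial, the preceding paragraph shows that $\|x\|_0=\|y\|_Y$ along it. By (4.1), $h$ is then determined by $y$, a contradiction. So all ultrapowers are strictly convex, which is equivalent to uniform convexity.

Now take a chain for $\|\cdot\|_1$ on an ultrapower $X$, and $x$ with $\|x\|_1\le1$ and all increments nonzero. The vectors $\Delta_1x,\Delta_2x$ span a plane in $P_2X$. Choose $w$ in this plane satisfying (4.2), and put $w_l=w+\varrho P_lx$ for $l\ge2$.

For $l\ge3$, the projection $P_{l-1}$ maps the midpoint of $w_{l-1}$ and $w_l$ to $w_{l-1}$. Therefore
$$\|w_{l-1}\|_1^2\le\Big\|\frac{w_{l-1}+w_l}2\Big\|_1^2\le\frac{\|w_{l-1}\|_1^2+\|w_l\|_1^2}2-\frac{c\varrho^2}4|\Delta_lx|_2^2.$$
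Summing gives $\sum_{l\ge3}|\Delta_lx|_2^2\le2(1+\varrho)^2/(c\varrho^2)$. Hence $\beta_n=O(n^{-1/2})$, and $\sigma=1/2$ for $\|\cdot\|_1$.

*Step 3: smoothing.* For $0<t<1$, let $E$ be $Y\oplus H$ with the norm whose dual norm is given by
$$\|(g,h^*)\|_{E^*}^2=(1-t)\big(\|(g,h^*)\|_1^*\big)^2+t\big(\|g\|_{Y^*}^2+|h^*|^2\big).$$
Both norms on the right are uniformly smooth, and the second is uniformly convex. So $E$ is uniformly convex and uniformly smooth. By Lemma 4.3(a), $\sigma(E)>1/2-s$ when $t$ is small.

We have $\|(y,h)\|_1\ge\|y\|_Y$, with equality when $h=\Phi(y)$. Hence $\|(g,0)\|_1^*=\|g\|_{Y^*}$, and the same holds for $\|(g,0)\|_{E^*}$. So the coordinate projection $\pi:E\to Y$ has an isometric adjoint. By reflexivity, it maps the closed unit ball onto the closed unit ball.

*Step 4: methods that do not apply $J$.* If $x=J_E^{-1}\pi^*g$, then $\|\pi x\|\le\|g\|$ and $\langle g,\pi x\rangle=\|g\|^2$. Thus
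$$\pi J_E^{-1}\pi^*=J_Y^{-1}.$$
For $A\in\mathcal M(Y)$, the mapping $\tilde A=\pi^*A\pi$ belongs to $\mathcal M(E)$, and $\operatorname{gap}_{\tilde A}(x)=\operatorname{gap}_A(\pi x)$.

Run a method that never applies $J$ on $\tilde A$. All the functionals it produces lie in $\pi^*Y^*$. Replacing each point $x$ by $\pi x$ and each functional $\pi^*g$ by $g$ therefore gives a duality method on $Y$. By Theorem 3.4 and part (a), its worst-case gap is at least $\frac14(N+1)^{-s}$. □
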